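\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\T{{\rm T}}
\def\Cov{{\rm Cov}}
\newenvironment{hangref}{\begin{list}{}{\setlength{\itemsep}{0pt}%
\setlength{\parsep}{0pt}\setlength{\leftmargin}{\parindent}%
\setlength{\itemindent}{-\parindent}}}{\end{list}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Optimism of the Sample Mean-Variance Model:\\ Sharp Distribution-Free Probability Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how often the sample approximation of a mean-variance model is optimistic, meaning that its optimal value is at least as good as the true one. The returns are only assumed to have finite variances. For the minimum-variance model, we show that the probability of optimism is at least $1/12$ for every distribution, feasible set, number of assets and sample size $n$, and that its infimum over all instances converges to $1/e$. With a riskless asset and conic constraints, the same sharp limit holds for the three usual mean-variance models provided that $n\theta^2\to\infty$, where $\theta$ is the maximal Sharpe ratio. For symmetric returns and arbitrary feasible sets, the sharp limit for the two constrained models is $1/(2e)$. With neither structure, the probability can be exponentially small. The results rest on versions of Feige's inequality for the sample variance and the sample Sharpe ratio which, unlike the inequality for sums, need no slack.
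\end{abstract}

\section{Introduction}

An investor who solves the model of Markowitz (1952) with estimated parameters obtains a sample optimal value $v_n$ in place of the true minimum $v^*$. The sample value is commonly expected to be too good. Hu (2026) writes the variance as $\min_t\E[(Y-t)^2]$, which turns three mean-variance models into stochastic programs, and derives limit laws for $v_n$ under fourth-moment conditions. His simulations show a negative bias, which he relates to the general downward bias of sample average approximation. They also suggest that normality is lost when the fourth moment is infinite.

The general bias inequality $\E[v_n]\le v^*$ (Mak et al. 1999) requires a deterministic feasible set, and two of the three models have a sampled constraint. Even where it applies, it leaves open that the bias comes from very rare samples. In this paper we ask whether the event $v_n\le v^*$ has a guaranteed probability, whatever the distribution of the returns, and what the best guarantee is.

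Existing work describes the optimism within particular families of distributions. Kan and Smith (2008) derived the law of the sample frontier for normal returns, and El Karoui (2010) quantified the underestimation of risk for high-dimensional elliptical returns. The closest distribution-free results concern sums. Let $U$ be a sum of independent mean-zero variables that are bounded below by $-1$. Feige (2006) proved that $\P(U<1)\ge 1/13$ and conjectured the constant $1/e$. Fu et al. (2026) and Nie and Wei (2026) proved the conjecture using a theorem of Vlassis and Thomas (2026). Ling (2026) proved Samuels' conjecture, which gives the sharp bound
\begin{equation}\label{eq:feige}
\P(U<\delta)\ge\min\left\{\frac{\delta}{1+\delta},\frac1e\right\},\qquad \delta>0,
\end{equation}
and Han and Nie (2026) refined it in terms of a conditional mean. The slack $\delta$ cannot be removed. Applied to squared deviations, (\ref{eq:feige}) compares the sample variance $\hat\sigma^2$ with $(1+\delta/n)\sigma^2$, and the bound vanishes as $\delta\to0$.

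We show that the sample variance needs no slack. With the infimum taken over all distributions of finite variance,
\[
\inf\P(\hat\sigma^2\le\sigma^2)\ge\frac1{12}\ \mbox{ for every } n,\qquad
\lim_{n\to\infty}\inf\P(\hat\sigma^2\le\sigma^2)=\frac1e .
\]
We prove parallel statements for the event that the sample Sharpe ratio reaches the true one. For Bernoulli returns this is the event that a binomial variable reaches its mean, which was studied by Greenberg and Mohri (2014). These one-dimensional results give the answers for the portfolio models.

The slack is supplied by the minimization over $t$. In the difficult regime it is random, correlated with the sum and, once the correlation is removed, of both signs. We handle it by extending the induction of Ling (2026) and Han and Nie (2026) to random thresholds with a nonincreasing mean excess function. We then show that every threshold that can arise in the limit dominates one of this type with a sufficiently large mean.

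Section \ref{sec:one} treats a single portfolio. Section \ref{sec:models} derives the sharp constants for the mean-variance models. Section \ref{sec:general} examines the remaining convex models, and Section \ref{sec:con} lists what is left open.

\section{Sample Variance and Sample Sharpe Ratio}\label{sec:one}

Let $Y$ be a portfolio return with mean $\mu_Y$ and standard deviation $\sigma_Y\in(0,\infty)$, and let $Z=(Y-\mu_Y)/\sigma_Y$. For independent and identically distributed (i.i.d.) copies $Z_1,\dots,Z_n$ with $n\ge2$, write
\[
\bar Z=\frac1n\sum_{i=1}^nZ_i,\qquad Q=\frac1n\sum_{i=1}^nZ_i^2,\qquad s=\sqrt{Q-\bar Z^2},\qquad S=\sqrt n\,\bar Z .
\]
For $\theta\in(0,\infty]$, with $1/\infty=0$, define
\[
A_\theta=\left\{1+\bar Z/\theta>0,\ \ s\le 1+\bar Z/\theta\right\},\qquad p_n(\theta)=\inf\P(A_\theta).
\]
The infimum is over all laws of $Z$ with mean zero and variance one. Let $\hat\mu_Y=\mu_Y+\sigma_Y\bar Z$ and $\hat\sigma_Y=\sigma_Ys$ be the sample mean and standard deviation of $Y$. Then $A_\infty=\{\hat\sigma_Y\le\sigma_Y\}$. If $\theta=\mu_Y/\sigma_Y$, then $A_\theta=\{\hat\mu_Y>0,\ \hat\mu_Y\ge\theta\hat\sigma_Y\}$, the event that the sample Sharpe ratio is at least the true one.

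Put $\alpha=(1+\theta^{-2})^{-1/2}$, $\beta=\alpha/\theta$ and $\tau=n\alpha^2$, so that $\alpha^2+\beta^2=1$. Define
\begin{equation}\label{eq:U}
W_i=(\alpha Z_i-\beta)^2-1,\qquad U=\sum_{i=1}^nW_i=\tau(Q-1)-2\beta\sqrt\tau\,S .
\end{equation}
Then $\E[W_i]=0$ and $W_i\ge-1$. For $\theta=\mu_Y/\sigma_Y$, the variable $W_i+1$ is the normalized squared residual in the regression of the constant $1$ on the return, as used by Britten-Jones (1999).

\begin{proposition}\label{pro:event}
If $U\le S^2$ and $U<n\theta^2$, then $A_\theta$ occurs. In particular, $\{U\le0\}\subset A_\theta$.
\end{proposition}
\noindent\textbf{Proof.} Expanding the square gives $\tau[(1+\bar Z/\theta)^2-s^2]=S^2-U$, so only the sign of $1+\bar Z/\theta$ remains to be checked. If $\theta<\infty$ and $\bar Z\le-\theta$, Jensen's inequality gives
\[
U\ge n[(\alpha\bar Z-\beta)^2-1]\ge n[(\alpha\theta+\beta)^2-1]=n\theta^2,
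\]
which is excluded. \hfill$\Box$

\subsection{Sums with a Random Slack}

In this subsection the $W_i$ are general independent variables, $U$ is their sum, and $T$ is a random threshold independent of them.

\begin{assumption}\label{ass:T}
$T$ is integrable. Either it is constant, or it has a density and its mean excess function $m(u)=\E[T-u\mid T\ge u]$ is nonincreasing on $\{u:\P(T\ge u)>0\}$.
\end{assumption}

If $T$ has hazard rate $h$, then $m(u)=\int_0^\infty\exp(-\int_u^{u+x}h)\,{\rm d}x$. The assumption therefore holds when $h$ is nondecreasing, and in particular when the density is log-concave.

For constant $T$, bounds of the following form are due to Ling (2026) and Han and Nie (2026). The proof follows Ling's induction, with variables capped rather than deleted, an idea we credit to the cap moves of Han and Nie. What we add is the random threshold. It is never capped, so it need not be bounded.

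\begin{proposition}\label{pro:cap}
Suppose that Assumption \ref{ass:T} holds, and that each $W_i$ takes finitely many values with $\E[W_i]-\min W_i\le1$. Let $g=T-U$, $d=\E[g]$ and $F=\P(g\ge0)$. If $F>0$ and $M=\E[g\mid g\ge0]>1$, then
\[
F\ge(1-1/M)^{M-d}.
\]
\end{proposition}
\noindent\textbf{Proof.} Note that $M\ge d$. We use induction on the total number of support points of the $W_i$.

Suppose first that all $W_i$ are constant, with sum $u$. If $T$ is constant, then $F=1$. Otherwise the function $x+m(x)=\E[T\mid T\ge x]$ is locally absolutely continuous on $(-\infty,u]$, has derivative $m(x)h(x)$, and tends to $\E[T]$ as $x\to-\infty$. Since $m(x)\ge m(u)=M$ for $x\le u$,
\[
-M\ln F=M\int_{-\infty}^uh(x)\,{\rm d}x\le u+m(u)-\E[T]=M-d .
\]
The claim follows from $e^{-1/M}\ge1-1/M$.

Now suppose that some $W_i$ is not constant. We first find a cap that does not decrease $M$. Let
\[
k_i(y)=\E\left[(g-M){\bf 1}\{g\ge0\}\mid W_i=y\right],
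\]
so that $\E[k_i(W_i)]=0$. The function $m$ is nonincreasing, also when $T$ is constant. Hence
\[
\sum_i\Cov(W_i,k_i(W_i))=F\,\Cov(U,g\mid g\ge0)=F\,\Cov(U,m(U)\mid g\ge0)\le0 .
\]
Choose a nonconstant $W_i$ whose term is nonpositive. Let $y_1<\dots<y_l$ be its support, and put $\omega_0=\E[W_i]$ and $\omega_j=\E[W_i\mid W_i>y_j]$ for $1\le j<l$. The $\omega_j$ are strictly increasing. For every function $k$,
\[
\Cov(W_i,k(W_i))=\sum_{j=1}^{l-1}(\omega_j-\omega_{j-1})\,\E\left[k(W_i)-k(\min\{W_i,y_j\})\right].
\]
Indeed, both sides vanish for constant $k$, and both equal $(\omega_j-\omega_0)\P(W_i>y_j)$ for $k(y)={\bf 1}\{y>y_j\}$. Taking $k=k_i$, we find a support point $c<y_l$ with $\E[k_i(\min\{W_i,c\})]\ge0$.

Replace $W_i$ by $W_i'=\min\{W_i,c\}$ and mark the new quantities with primes. Then $F'\ge F$, and the last inequality says that $M'\ge M$. Moreover $d'=d+a$, where $a=\E[(W_i-c)^+]\le1$. The new system satisfies the hypotheses and has fewer support points.

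The probability $\P(g'\ge0\mid W_i'=y)$ is smallest at the largest value $y=c$. Therefore
\[
FM=\E[g^+]\ge\E[g;\,g'\ge0]=F'M'-a\,\P(g'\ge0\mid W_i'=c)\ge F'(M'-a).
\]
With $\Delta=a-(M'-M)$, this reads $F\ge F'(1-\Delta/M)$. We have $\Delta\le a\le1$, and $\Delta\ge0$ because $F'\ge F$. Bernoulli's inequality then gives $1-\Delta/M\ge(1-1/M)^\Delta$. By the induction hypothesis and $M'\ge M$,
\[
F\ge(1-1/M)^{M'-d'+\Delta}=(1-1/M)^{M-d}.
\]
This completes the induction. \hfill$\Box$

\begin{proposition}\label{pro:two}
Let the $W_i$ be independent with $\E[W_i]=0$ and $W_i\ge-1$.

(i) For every $c>1$, $\P(U\le0)\ge\min\{(1-1/c)^c,\ \E[U^+]/c\}$.

(ii) If Assumption \ref{ass:T} holds and $\E[T]\ge1/(e-1)$, then $\P(U\le T)\ge1/e$.
\end{proposition}
\noindent\textbf{Proof.} Approximate each $W_i$ in $L^1$ by its conditional expectations on finite partitions. Both events are defined by closed sets, so by the portmanteau theorem it suffices to treat finitely valued $W_i$. In both parts $d\ge0$, and hence $F>0$.

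(i) Take $T=0$. Then $FM=\E[U^-]=\E[U^+]$, which settles the case $M\le c$. If $M>c$, Proposition \ref{pro:cap} gives $F\ge(1-1/M)^M\ge(1-1/c)^c$.

(ii) Since $FM\ge d\ge1/(e-1)$, we may assume that $M>e/(e-1)$. Then $u=-\ln(1-1/M)$ lies in $(0,1)$. The number $M-1/u=(1-e^{-u})^{-1}-1/u$ is the mean of the density proportional to $e^{ux}$ on $[0,1]$. It increases with $u$ and equals $1/(e-1)$ at $u=1$. Thus $M-d\le1/u$, and $F\ge e^{-u(M-d)}\ge1/e$. \hfill$\Box$

\medskip
The threshold we shall meet is $G^2+2bG$, where $G$ is standard normal. It has mean one, but its density is unbounded at the left end of its support, and it violates Assumption \ref{ass:T}. The gap between $1$ and $1/(e-1)=0.5819\ldots$ is wide enough to repair this.

\begin{proposition}\label{pro:chi}
Let $L$ be integrable and infinitely divisible, with $\E[L]\le0$ and L\'evy measure carried by $[-1,\infty)$. Let $G$ be an independent standard normal variable. Then $\P(L<G^2+2bG)\ge1/e$ for every real $b$.
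\end{proposition}
\noindent\textbf{Proof.} We may assume that $b\ge0$ and $\E[L]=0$. Approximate the L\'evy measure by finitely many atoms, each compensated Poisson variable by a centered binomial one, and the Gaussian part by a sum of small symmetric signs. This exhibits $L$ as a weak limit of sums $U$ of the kind in Proposition \ref{pro:two}. The law of $G^2+2bG$ is continuous. It therefore suffices to find a stochastically smaller variable $T$ that satisfies Assumption \ref{ass:T} and has $\E[T]\ge1/(e-1)$.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function, let $H=\varphi/\bar\Phi$, and let $b_0=\E|G|=\sqrt{2/\pi}$.

Case 1: $b\ge b_0$. For every real $z$, Jensen's inequality gives
\[
\bar\Phi(z)=\tfrac12e^{-z^2/2}\,\E\big[e^{-z|G|}\big]\ge\tfrac12e^{-z^2/2-b_0z}.
\]
Hence $G^2+2bG\ge T:=t(G)$, where $t(z)=-2\ln(2\bar\Phi(z))+2(b-b_0)z$ is strictly increasing. The hazard rate of $T$ at $t(z)$ is $H(z)/[2H(z)+2(b-b_0)]$, which is nondecreasing because $H$ is increasing. Since $-\ln\bar\Phi(G)$ is standard exponential, $\E[T]=2-2\ln2>0.61$.

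Case 2: $b<b_0$. Let $\ell(z)=-\ln(2\bar\Phi(z))$, so that $V=\ell(|G|)$ is standard exponential. For $z>0$, the derivative of $z^2$ with respect to $\ell(z)$ is
\[
\frac{2z}{H(z)}=2\int_0^\infty e^{-x-x^2/(2z^2)}\,{\rm d}x ,
\]
which is increasing. Thus $z^2$ is a convex function of $\ell(z)$, and its tangent at $z=1$ gives
\[
G^2\ge1+\kappa(V-\ell(1)),\qquad \kappa=2/H(1)=1.3113\ldots,\quad \ell(1)=1.1478\ldots
\]
The noncentral chi-square variable $(G+b)^2$ has the law of $G^2+\Xi$. Here $\Xi$ is independent of $G$ and is chi-square with $2N$ degrees of freedom, where $N$ is Poisson with mean $b^2/2$. Since $\kappa<2$, the variable $G^2+2bG$ is stochastically larger than
\[
T=\frac\kappa2(2V+\Xi)+1-\kappa\ell(1)-b^2 .
\]
The variable $2V+\Xi$ is noncentral chi-square with two degrees of freedom. Its density on $x>0$ is proportional to
\[
e^{-x/2}I_0(b\sqrt x)=e^{-x/2}\prod_l(1+b^2x/j_l^2),
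\]
where the $j_l$ are the positive zeros of the Bessel function $J_0$. This density is log-concave, so Assumption \ref{ass:T} holds. Finally, $\E[\Xi]=b^2<2/\pi$ gives
\[
\E[T]=1-\kappa(\ell(1)-1)-(1-\kappa/2)b^2>0.806-0.220>\frac1{e-1}.
\]
Both cases are thus covered. \hfill$\Box$

\subsection{The Sharp Asymptotic Constant}

We return to the variables in (\ref{eq:U}). In the next theorem the infimum over distributions is taken before the limit, so the law of the return may change with $n$.

\begin{theorem}\label{thm:limit}
If $\theta_n\in(0,\infty]$ and $n\theta_n^2\to\infty$, then $p_n(\theta_n)\to1/e$ as $n\to\infty$.
\end{theorem}
\noindent\textbf{Proof.} For the upper bound, fix $\gamma\in(0,1)$ and let $Z$ be a standardized Bernoulli variable with success probability $\gamma/n$. Then $s^2\Rightarrow N/\gamma$, where $N$ is Poisson with mean $\gamma$ and $\Rightarrow$ denotes convergence in distribution. Also $\E[(\bar Z/\theta_n)^2]\to0$. Hence $\P(A_{\theta_n})\to\P(N=0)=e^{-\gamma}$, and we let $\gamma\to1$.

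For the lower bound, choose any law of $Z$ for each $n$, and note that $\tau\to\infty$. It suffices to show that every subsequence has a further subsequence along which $\liminf\P(A_{\theta_n})\ge1/e$. If $\E|U|=2\E[U^+]\to\infty$, then Propositions \ref{pro:event} and \ref{pro:two}(i) give the lower limit $(1-1/c)^c$ for every $c>1$, which is enough. We may therefore assume that $\E|U|$ is bounded.

Step 1: a moment bound. By the Marcinkiewicz--Zygmund inequality, $\E[(\sum_iW_i^2)^{1/2}]\le K$ for some constant $K\ge1$. Thus $\P(\sum_iW_i^2\le4K^2)\ge1/2$, and
\[
\exp\big(-n\E[1-e^{-W_1^2}]\big)\ge\E\big[e^{-\sum_iW_i^2}\big]\ge\tfrac12e^{-4K^2}.
\]
Restricting the expectation to the disjoint events on which exactly one $|W_i|$ exceeds $2K$, we also get $K\ge\frac n2\E[|W_1|;\,|W_1|>2K]$. The two estimates show that, for a constant $C$,
\begin{equation}\label{eq:mom}
n\,\E\big[\min\{W_1^2,|W_1|\}\big]\le C .
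\end{equation}
For $w\ge-1$ we have $e^{-w}-1+w\le\min\{w^2,|w|\}$. Hence $\E[e^{-U}]\le e^C$, and $U^-$ is uniformly integrable.

Step 2: normality of $S$. If $\alpha|Z_1|\ge4$, then $W_1\ge\alpha^2Z_1^2/2\ge8$. By (\ref{eq:mom}),
\[
\E\big[Z_1^2;\ |Z_1|\ge4\sqrt{n/\tau}\,\big]\le2C/\tau\to0 .
\]
Since $\sqrt{n/\tau}=o(\sqrt n)$, the Lindeberg condition holds, and $S$ is asymptotically standard normal.

Step 3: the joint limit. The pair $(U,S)$ is tight, and it is the row sum of a null array of i.i.d. vectors. Along a subsequence it converges to an infinitely divisible pair $(U_\infty,G)$; see Kallenberg (2002, Chapter 15). Since $G$ is normal, the L\'evy measure of the pair is carried by the first axis. There it is the vague limit of $n\P(W_1\in\cdot)$ away from zero, so it is carried by $[-1,\infty)$.

The jump part of the pair is independent of its Gaussian part, whose second coordinate is $G$. Regressing the first Gaussian coordinate on $G$, we can write
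\[
U_\infty=L-2bG,
\]
where $L$ is infinitely divisible, is independent of $G$, and has the L\'evy measure just described. Fatou's lemma and the uniform integrability of $U^-$ show that $L$ is integrable with $\E[L]\le0$. By the portmanteau theorem and Proposition \ref{pro:chi},
\[
\liminf\P(U<S^2)\ge\P(L<G^2+2bG)\ge1/e .
\]
Since $U$ is tight, $\P(U\ge n\theta_n^2)\to0$. Proposition \ref{pro:event} now gives the result. \hfill$\Box$

\subsection{Finite-Sample Bounds}

\begin{theorem}\label{thm:finite}
For every $n\ge2$, $p_n(\infty)\ge1/12$. For finite $\theta$ and $\tau=n\theta^2/(1+\theta^2)$,
\[
\frac{\min\{1,\tau\}}{150}\le p_n(\theta)\le\min\{1,\tau\}.
\]
\end{theorem}
\noindent\textbf{Proof.} A Bernoulli return with success probability $\tau/n$ has Sharpe ratio $\theta$ and satisfies $\P(\hat\mu_Y>0)\le\tau$. This gives the upper bound.

For the lower bounds, fix a law and let $p=\P(A_\theta)$. We may assume that $p<1/4$. Propositions \ref{pro:event} and \ref{pro:two}(i) with $c=2$ then give $\E[U^+]\le2p$.

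Let $\zeta_i=n^{-1/2}Z_i{\bf 1}\{Z_i^2\le2n\}$ and $\tilde S=\sum_i\zeta_i$. Put $v=n\E[\zeta_1^2]$, $u=1-v$ and $a=n|\E[\zeta_1]|$. Since $\E[Z]=0$, we have $a\le u/\sqrt2$. Expanding the powers of $\tilde S$ gives $\E[\tilde S^2]\ge v$ and
\[
\E[\tilde S^4]\le2v+4\sqrt2\,va+3v^2+6va^2+a^4\le5-4u+2u^2-3u^3+u^4/4\le5 .
\]
Let $B$ be any event on which $Q\le2$ and $S^2\le U$. On $B$ no observation is truncated, so $\tilde S=S$ and $\sum_i\zeta_i^2=Q$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:B}
\E[Q;B]\le v\le\E[\tilde S^2]\le2p+\sqrt{5\,\P(B^c)} .
\end{equation}

Suppose that $\theta=\infty$. Since $\E[s^2]=1-1/n$, Markov's inequality gives $p\ge1/n$, so we may assume that $n\ge12$. Take $B=A_\infty^c\cap\{U\le n\}$. On $B$ we have $S^2<U$ and $Q=1+U/n\in[1,2]$. Also $\P(B^c)\le p+2p/n\le7p/6$. Then (\ref{eq:B}) yields $1\le19p/6+\sqrt{35p/6}$, which fails for $p\le1/12$.

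Suppose that $\theta<\infty$, and let $\varepsilon=p/\min\{1,\tau\}$. Take $B=A_\theta^c\cap\{U\le\tau/6\}$, so that $\P(B^c)\le p+12p/\tau\le13\varepsilon$. Since $\tau<n\theta^2$, Proposition \ref{pro:event} gives $S^2<U$ on $B$. By (\ref{eq:U}),
\[
1-2\sqrt{U/\tau}\le Q\le\big(1+\sqrt{U/\tau}\big)^2<2\quad\mbox{on } B .
\]
Hence $\E[Q;B]\ge1-13\varepsilon-2\sqrt{2\varepsilon}$. Now (\ref{eq:B}) yields $1\le15\varepsilon+(\sqrt8+\sqrt{65})\sqrt\varepsilon$, which fails for $\varepsilon\le1/150$. \hfill$\Box$

\subsection{Other Variance Estimators}

The choice of estimator matters. Suppose that deviations are measured from the true mean. Let $Z$ be symmetric, equal to zero with probability $\varepsilon$, and of constant modulus otherwise. Then $\P(Q\le1)\le n\varepsilon$, so there is no positive guarantee.

Suppose instead that the divisor $n-1$ is used. For $Z=\pm1$ with equal probabilities, the estimate is at most one exactly when $S^2\ge1$. This probability tends to $2\bar\Phi(1)=0.317\ldots<1/e$. Hu (2026) notes that the two divisors give the same limit law for the optimal value. They nevertheless give different guarantees of optimism.

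\section{Three Mean-Variance Models}\label{sec:models}

Let $\xi\in\Re^k$ be a return vector with mean $\mu$ and positive definite covariance matrix $\Sigma$, and let $X\subset\Re^k$. The three models considered by Hu (2026) are
\begin{align}
&\mathop{\mbox{minimize}}_{x\in X}\ \ x^\T\Sigma x\quad\mbox{subject to}\quad\mu^\T x\ge r,\label{M1}\\
&\mathop{\mbox{minimize}}_{x\in X}\ \ x^\T\Sigma x-w\mu^\T x,\label{M2}\\
&\mathop{\mbox{minimize}}_{x\in X}\ \ -\mu^\T x\quad\mbox{subject to}\quad x^\T\Sigma x\le\sigma_0^2,\label{M3}
\end{align}
where $w\ge0$ and $\sigma_0>0$. We assume that the model at hand has an optimal solution $x^*$, with value $v^*$. Let $\hat\mu$ and $\hat\Sigma$ be the mean and covariance matrix, with divisor $n$, of $n$ i.i.d. observations. Let $v_n$ be the infimum of the problem with these estimates in place of $\mu$ and $\Sigma$. We set $v_n=+\infty$ if that problem is infeasible.

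The set $X$ need not be convex, so norm and cardinality constraints are allowed. Cones arise when $\xi$ is the vector of excess returns over a riskless asset that can be freely borrowed and lent. Examples are $X=\Re^k$ and the long-only set $X=\Re^k_+$.

\begin{theorem}\label{thm:models}
(i) For the minimum-variance model, which is Problem (\ref{M2}) with $w=0$, and for any $X$,
\[
\P(v_n\le v^*)\ge p_n(\infty)\ge1/12 .
\]
The infimum of this probability over all instances equals $p_n(\infty)$, and it converges to $1/e$.

(ii) Let $X$ be a closed cone, let $r,w>0$, and suppose that $\theta=\max_{x\in X\setminus\{0\}}\mu^\T x/\sqrt{x^\T\Sigma x}$ is positive. For each of the three models,
\[
\P(v_n\le v^*)\ge p_n(\theta)\ge\frac1{150}\min\left\{1,\frac{n\theta^2}{1+\theta^2}\right\}.
\]
The infimum of this probability over all such instances with a given $\theta$ equals $p_n(\theta)$. It converges to $1/e$ when $n\to\infty$ and $n\theta^2\to\infty$.

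(iii) Suppose that $\xi-\mu$ and $\mu-\xi$ have the same law. For any $X$ and each of the three models,
\[
\P(v_n\le v^*)\ge p_n(\infty)/2\ge1/24 .
\]
For Problems (\ref{M1}) and (\ref{M3}), the infimum of this probability over all such instances converges to $1/(2e)$.
\end{theorem}
\noindent\textbf{Proof.} In (i) and (iii), let $Y=\xi^\T x^*$. We may assume that $x^*\ne0$, since otherwise $v_n\le v^*$ always holds.

(i) We have $v_n\le\hat\sigma_Y^2$ and $v^*=\sigma_Y^2$, so $A_\infty$ implies $v_n\le v^*$. The two events coincide when $k=1$ and $X=\{1\}$. Theorems \ref{thm:limit} and \ref{thm:finite} give the remaining claims.

(ii) Optimizing along rays shows that the three true values are $r^2/\theta^2$, $-w^2\theta^2/4$ and $-\sigma_0\theta$. Let $x$ attain the maximal Sharpe ratio, and let $Y=\xi^\T x$. On $A_\theta$, the portfolio $(\rho/\hat\mu_Y)x$ belongs to $X$ for every $\rho>0$. It has sample mean $\rho$ and sample variance at most $\rho^2/\theta^2$. The choices $\rho=r$, $\rho=w\theta^2/2$ and $\rho=\sigma_0\theta$ show that $v_n\le v^*$ in the respective models.

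When $k=1$ and $X=[0,\infty)$, there is only one ray, and $v_n\le v^*$ holds exactly on $A_\theta$. Theorems \ref{thm:limit} and \ref{thm:finite} again give the remaining claims.

(iii) On $A_\infty\cap\{\bar Z\ge0\}$, the sample variance of $Y$ is at most its true variance, and its sample mean is at least its true mean. In each model $x^*$ is then feasible for the sample problem, with objective value at most $v^*$. Changing the signs of all $Z_i$ preserves their joint law and the event $A_\infty$. The intersection therefore has probability at least $\P(A_\infty)/2$.

For sharpness, take $k=1$, $X=\{1\}$, $r=0$, $\sigma_0=1$ and
\[
\xi=\big(G+\epsilon B\sqrt{n/\gamma}\big)/\sqrt2,\qquad 0<\gamma<1 .
\]
Here $G$ is standard normal, $\epsilon$ is a symmetric sign, $B$ is Bernoulli with parameter $\gamma/n$, and the three are independent. In Problems (\ref{M1}) and (\ref{M3}), $v_n\le v^*$ holds exactly when $s\le1$ and $\bar Z\ge0$. The law of $\xi$ is symmetric and continuous, so this event has probability $\P(s\le1)/2$. Moreover $s^2\Rightarrow(1+N/\gamma)/2$, where $N$ is Poisson with mean $\gamma$. The probability thus tends to $e^{-\gamma}/2$, and we let $\gamma\to1$. \hfill$\Box$

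\medskip
None of the bounds depends on $k$. Part (iii) covers every design simulated by Hu (2026), including the $t$ distribution with three degrees of freedom. The theorem also gives a meaning to a table of replications. If $p$ is the applicable bound, the smallest of $J$ independent values of $v_n$ is a lower confidence bound for $v^*$ with level at least $1-(1-p)^J$.

\section{General Convex Feasible Sets}\label{sec:general}

For Problem (\ref{M1}), some structure such as a cone or symmetry is needed. The next example satisfies all the assumptions of Theorem 1 of Hu (2026), yet its sample approximation is almost always pessimistic.

\begin{proposition}\label{pro:counter}
There is an instance of Problem (\ref{M1}) with two bounded returns, with $X$ the unit simplex and with a strictly feasible point, such that $\P(v_n\le v^*)\le2e^{-n/50}$ for all $n$.
\end{proposition}
\noindent\textbf{Proof.} Let $B$ be Bernoulli with an irrational parameter $q\in(0.2,0.3)$, and let $\epsilon$ be an independent symmetric sign. Put $r=0$, $\xi^1=B-q$ and $\xi^2=2(B-q)+(1+\epsilon)/100$. The portfolio $(1-t,t)$ has return
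\[
(1+t)(B-q)+t(1+\epsilon)/100 .
\]
Its mean is $t/100$, and its variance is smallest at $t=0$. Thus $\sqrt{v^*}=f(q)$, where $f(u)=\sqrt{u(1-u)}$. On $[0.1,0.4]$ we have $f\ge0.3$ and $0<f'<2$.

Let $\hat q$ be the sample mean of $B$, which never equals $q$. Suppose that $|\hat q-q|<0.1$. By the triangle inequality, the sample standard deviation of the portfolio is at least $f(\hat q)+0.29t$. If $\hat q>q$, this is at least $f(\hat q)>f(q)$. If $\hat q<q$, the sample constraint forces $t\ge50(q-\hat q)$, and the standard deviation is at least $f(q)+12.5(q-\hat q)$. In both cases $v_n>v^*$. Hoeffding's inequality gives $\P(|\hat q-q|\ge0.1)\le2e^{-n/50}$. \hfill$\Box$

\medskip
The optimum in this example is a kink of the efficient frontier (see Dybvig 1984), where the Lagrange multiplier is not unique. For a fixed instance, the constant $1/e$ returns once kinks and one degenerate case are excluded. No fourth moment is required.

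\begin{proposition}\label{pro:fixed}
Fix an instance of Problem (\ref{M1}) with $X$ compact and convex, a strictly feasible point, and a unique multiplier $\lambda^*$. Let $Y=\xi^\T x^*$, and suppose that $\psi=(Y-\E[Y])^2-\lambda^*Y$ is not almost surely constant. Then $\liminf_{n\to\infty}\P(v_n\le v^*)\ge1/e$.
\end{proposition}
\noindent\textbf{Proof.} The optimal value is a finite convex function of the target return near $r$. Its subdifferential at $r$ is $\{\lambda^*\}$, so it is differentiable there. Given $\varepsilon\in(0,1)$, we can thus choose $h>0$ and $x_+,x_-\in X$ with
\[
\mu^\T x_\pm\ge r\pm h,\qquad x_\pm^\T\Sigma x_\pm\le v^*\pm\lambda^*h+\varepsilon h .
\]
Let $\eta_n=(\mu-\hat\mu)^\T x^*=O_\P(n^{-1/2})$. With $\pm$ denoting the sign of $\eta_n$, put $t=(1\pm\varepsilon)|\eta_n|/h$ and $x=(1-t)x^*+tx_\pm$. By the law of large numbers at $x^*$ and $x_\pm$,
\[
\hat\mu^\T x\ge r+(\varepsilon+o_\P(1))|\eta_n| .
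\]
With probability tending to one, $x$ is therefore feasible for the sample problem and, by convexity,
\[
v_n\le x^\T\hat\Sigma x\le\hat\sigma_Y^2+\lambda^*\eta_n+(\lambda^*+3)\varepsilon|\eta_n| .
\]
We have $\hat\sigma_Y^2\le n^{-1}\sum_i(Y_i-\E[Y])^2$, and $\varepsilon$ is arbitrary. It follows that
\[
n(v_n-v^*)\le D_n+o_\P(\sqrt n),\qquad D_n=\sum_{i=1}^n(\psi_i-\E[\psi]).
\]

If $\psi$ has finite variance, the central limit theorem gives a lower limit of at least $1/2$. Otherwise, for every $u\ne0$, Fatou's lemma gives
\[
\big|\E[e^{{\rm i}uD_n/\sqrt n}]\big|^2\le\exp\big(-n\E[1-\cos(u(\psi_1-\psi_2)/\sqrt n)]\big)\to0 .
\]
Hence $\P(|D_n|\le\sqrt n)\to0$ and $\E[D_n^+]=\E|D_n|/2\to\infty$. Since $\psi$ is bounded below, Proposition \ref{pro:two}(i) applies after a fixed rescaling and gives $\liminf\P(D_n\le0)\ge1/e$. Therefore $\liminf\P(D_n<-\sqrt n)\ge1/e$, which proves the claim. \hfill$\Box$

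\section{Conclusion}\label{sec:con}

Under second moments alone, the sample mean-variance model is optimistic with a guaranteed probability for the minimum-variance problem, for conic feasible sets and for symmetric returns. The sharp limiting guarantees are $1/e$ in the first two settings (with $n\theta^2\to\infty$ for cones) and $1/(2e)$ for the constrained models in the third. At a kink of the frontier, skewed returns can destroy the guarantee.

The constants $1/12$ and $1/150$ have not been optimized, and the proof of Theorem \ref{thm:limit} gives no rate. Bernoulli returns with parameter increasing to $1/n$ show that $p_n(\infty)\le(1-1/n)^n+n^{-n}$. This matches the Markov bound $1/n$ for $n=2$ and $n=3$. We conjecture that it is the exact value for every $n$, but have not proved it.

\section*{References}

\begin{hangref}

\item Britten-Jones, M. 1999. The sampling error in estimates of mean-variance efficient portfolio weights. {\it The Journal of Finance}, {\bf 54}(2) 655-671.

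\item Dybvig, P. H. 1984. Short sales restrictions and kinks on the mean variance frontier. {\it The Journal of Finance}, {\bf 39}(1) 239-244.

\item El Karoui, N. 2010. High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: Risk underestimation. {\it The Annals of Statistics}, {\bf 38}(6) 3487-3566.

\item Feige, U. 2006. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. {\it SIAM Journal on Computing}, {\bf 35}(4) 964-984.

\item Fu, W., Y. Han, G. Wang, J. Yan, P. Zhang, Z. Zhou. 2026. Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980.

\item Greenberg, S., M. Mohri. 2014. Tight lower bound on the probability of a binomial exceeding its expectation. {\it Statistics \& Probability Letters}, {\bf 86} 91-98.

\item Han, Y., Z. Nie. 2026. A sharp refinement of Samuels' inequality via cap moves. arXiv:2608.22816.

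\item Hu, Z. 2026. Mean-variance portfolio selection: Statistical properties and distributionally robust optimization. arXiv:2610.15025.

\item Kallenberg, O. 2002. {\it Foundations of Modern Probability}, Second Edition. Springer, New York.

\item Kan, R., D. R. Smith. 2008. The distribution of the sample minimum-variance frontier. {\it Management Science}, {\bf 54}(7) 1364-1380.

\item Ling, Z. 2026. On Samuels' conjecture. arXiv:2608.18392.

\item Mak, W.-K., D. P. Morton, R. K. Wood. 1999. Monte Carlo bounding techniques for determining solution quality in stochastic programs. {\it Operations Research Letters}, {\bf 24} 47-56.

\item Markowitz, H. 1952. Portfolio selection. {\it The Journal of Finance}, {\bf 7}(1) 77-91.

\item Nie, Z., J. Wei. 2026. On Feige's conjecture. arXiv:2607.24528.

\item Vlassis, N., P. S. Thomas. 2026. An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415.

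\end{hangref}

\end{document}
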